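# ONE SQUARE IS ENOUGH: A SHORT CONVERGENCE PROOF FOR FEDERATED PEFT MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hermes is a federated fine-tuning method that combines sparse routing with module-wise aggregation. Its convergence theorem was proved by estimating the linear and quadratic terms of the smoothness inequality separately, the usual approach in nonconvex federated optimization. We show that this separation is unnecessary. Once the square is completed, one use of convexity and one use of the Pythagorean theorem control a whole communication round. The proof takes about a page, including the routing, drift, and aggregation estimates. It gives the full theorem with every constant reduced, and two further lines remove the step-size restriction.

## 1 INTRODUCTION

In Hermes (Anonymous, 2027), each client trains a changing subset of parameter-efficient fine-tuning (PEFT) modules. The server averages each module with weights that depend on how often it was used. A round therefore departs from a gradient step through sampling noise, local drift, routing bias, and aggregation error. The main theorem of that paper (Theorem 3.1, restated as Theorem D.6) bounds their combined effect. Its proof, the only one we know, has eight steps and uses three preliminary lemmas.

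Shorter proofs exist for special cases, notably those of Yu et al. (2019) for unbiased local SGD and Ajalloeian & Stich (2020) for biased SGD. They follow the same plan: treat an inner product, treat a second moment, and use the step-size condition to cancel one against the other. We replace these three operations with one estimate of a squared norm. This note contributes:

- A single chain of three relations that carries out the descent analysis of a round, for errors that may depend arbitrarily on that round's noise.
- A complete proof of the Hermes theorem from its stated assumptions, citing none of its lemmas.
- Smaller constants, and a version of the bound for every step size.

## 2 MOTIVATION

Let $F$ be $L_F$-smooth. A round of $K$ local steps of size $\eta$ can be written as

$$x^+=x-h\,(g+z+b),\qquad g=\nabla F(x),\quad h=\eta K, \tag{1}$$

where $z$ is the averaged sampling noise and $b$ is everything else.

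**Why the errors cannot simply be merged.** The inexact-gradient inequality of Li et al. (2021) charges the whole error $\mathbb E\|z+b\|^2$ to the bound. This is too weak, because the theorem multiplies the noise variance by the small factor $L_Fh$.

**Why biased SGD does not apply verbatim.** In Ajalloeian & Stich (2020), the bias is a function of the current point and is therefore orthogonal to the noise. Here the local iterates and aggregation weights depend on the samples that produce $z$. The noise is orthogonal to $g$, but need not be orthogonal to $b$.

## 3 METHODOLOGY

### 3.1 Completing the Square

Put $q=L_Fh$. Multiply the smoothness inequality $F(x^+)-F(x)\le\langle g,x^+-x\rangle+\frac{L_F}{2}\|x^+-x\|^2$ by $2L_F$ and add $\|g\|^2$. With Eq. (1), this gives

$$\|g\|^2-2L_F\big(F(x)-F(x^+)\big)\le\|g+L_F(x^+-x)\|^2=\|(1-q)g-qz-qb\|^2. \tag{2}$$

For $0<q<1$, the last vector is a convex combination of $g-\frac{q}{1-q}z$ and $-b$, with weights $1-q$ and $q$. The first contains only the two orthogonal quantities. The second contains everything for which only a size bound is known. Convexity of the squared norm separates them, leaving no inner product to bound.

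### 3.2 Convergence Guarantees

Appendix B defines the notation, restates the assumptions that are used, and gives the proof.

**Theorem 3.1 (Stationarity bound).** *Assume A1, A2, A4, and A6 of Appendix B.2. If $\eta>0$ and $L_F\eta K<1$, then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar\theta^{t-1})\|^2\le
\underbrace{\frac{2(F(\bar\theta^0)-F^\star)}{\eta KT}}_{\text{initial gap}}
+\underbrace{\frac{L_F\eta\sigma^2\sum_i\alpha_i^2}{1-L_F\eta K}}_{\text{noise}}
+\underbrace{\Big(\tfrac12L_F\eta(K-1)G_g+\epsilon_{\rm sel}+\epsilon_{\rm agg}\Big)^2}_{\text{drift, routing, aggregation}}. \tag{3}$$

**Interpretation.** The Hermes theorem asserts that, for $L_F\eta K\le c_0$, the left side of Eq. (3) is at most

$$c_1\frac{F(\bar\theta^0)-F^\star}{\eta KT}+c_2L_F\eta\sigma^2\sum_i\alpha_i^2+c_3L_F^2\eta^2K^2G_g^2+c_4\epsilon_{\rm sel}^2+c_5\epsilon_{\rm agg}^2, \tag{4}$$

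where $c_0,\dots,c_5$ are positive numerical constants. Since $(u+v+w)^2\le3(u^2+v^2+w^2)$, Eq. (3) implies this assertion with $c_0=1/2$ and the constants in Table 1.

Table 1: Constants in Eq. (4).

| Result | Range of $L_F\eta K$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ |
|---|---|---|---|---|---|---|
| Anonymous (2027) | $\le1/48$ | 4 | 12 | 8 | 8 | 12 |
| Theorem 3.1 | $\le1/2$ | 2 | 2 | 3/4 | 3 | 3 |
| Corollary B.1 | unrestricted | 2 | 2 | 8 | 3 | 3 |

## 4 COMPARISON

Table 2 compares the argument with the original proof and with the shortest related proofs we know. Its last column lists the work between the smoothness inequality and the inequality that is telescoped. Each proof also needs size bounds on its error terms.

Table 2: Work in the descent analysis.

| Proof | Setting | Operations |
|---|---|---|
| Anonymous (2027) | Full theorem | Four inner products, three uses of Young's inequality, three splittings of the quadratic term, cancellation |
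| Yu et al. (2019) | Unbiased gradients, exact uniform averaging | Virtual sequence, variance decomposition, polarization, cancellation |
| Ajalloeian & Stich (2020) | One client, one step, bias fixed by the current point | Variance decomposition, polarization, cancellation |
| Wang et al. (2020) | Unbiased gradients, prescribed weights | Splitting of the quadratic term, polarization, cancellation |
| This note | Full theorem | Convexity once, Pythagoras once |

The three middle arguments do not cover the theorem as written, though they can be adapted to it. For example, one can move $b-\mathbb E[b\mid\text{past rounds}]$ into the noise, bound the new variance, and repeat the biased-SGD proof. That route keeps all the listed operations and adds a recentering. The proof below uses $z$ and $b$ as they arise.

## 5 CONCLUSION

The convergence of Hermes rests on three facts: the noise is orthogonal to the starting gradient, its variance averages over clients and steps, and the remaining error is bounded in mean square. The completed square turns these facts into the theorem in one display.

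## AI USE STATEMENT

This note was written by an AI model. The proof has not been checked in a proof assistant.

## A RELATED WORK

**Local SGD.** Stich (2019) and Yu et al. (2019) control drift through a second-moment bound on the gradients, as we do. Treating a round as one step, with noise orthogonal across local steps, is also standard (Karimireddy et al., 2020; Wang et al., 2020; Yang et al., 2021). Those three papers assume only bounded gradient dissimilarity, which accounts for part of their length. Maziane et al. (2026) give a recent round-level analysis under bounded second moments for a different algorithm.

**Inexact gradients.** Ajalloeian & Stich (2020) obtain a bound of the same shape as Eq. (3) for biased SGD, and Zheng et al. (2026) treat biased and delayed gradients. The completed square is classical. Our Eq. (2) is Eq. (2.3) of Friedlander & Schmidt (2012), once the round is read as an inexact gradient step of size $1/L_F$.

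**Moving averages.** Splitting a squared norm with weights $1-q$ and $q$ is a familiar way to bound the tracking error of a moving average (Wang et al., 2017; Cheng et al., 2023). The contribution here is to apply that device to the completed square, where it replaces the usual descent computation.

**Hermes.** The model and assumptions are due to Anonymous (2027). So are the routing and aggregation estimates (their Lemmas D.3 and D.4), which we reprove in Step 2 below.

## B THEORETICAL ANALYSIS

### B.1 Setup

**Objective.** Let $F=\sum_{i=1}^n\alpha_if_i$ on $\mathbb R^d$, with $\alpha_i>0$ and $\sum_i\alpha_i=1$. The coordinates are partitioned into blocks, one for each module–layer pair. Write $v[j]$ for block $j$ of a vector $v$.

**Local steps.** The initial point $\bar\theta^0$ is deterministic. In round $t$, every client $i$ runs

$$\theta_i^{t,0}=\bar\theta^{t-1},\qquad\theta_i^{t,s+1}=\theta_i^{t,s}-\eta\tilde g_i^{t,s},\qquad s=0,\dots,K-1.$$

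The sparse gradient $\tilde g_i^{t,s}$ is zero on blocks that the router does not select at that step.

**Aggregation.** Let $\mathcal C_j^t$ be the set of clients that select block $j$ at least once in round $t$. The server sets

$$\bar\theta^t[j]=\sum_{i\in\mathcal C_j^t}\lambda_{ij}^t\,\theta_i^{t,K}[j],$$

and leaves the block unchanged if $\mathcal C_j^t$ is empty. In Hermes, the $\lambda_{ij}^t$ are normalized inverse-frequency weights. Their formula plays no role here: they may be any random nonnegative weights that sum to one over $\mathcal C_j^t$ and satisfy A6.

### B.2 Assumptions

The labels follow Anonymous (2027). That paper's theorem also assumes its uniform bounds (45) and (49), which appear below in A4 and A6. Its assumptions A3 and A5 are not needed.

**Assumption A1 (Objective).** Each $\nabla f_i$ is $L_F$-Lipschitz, and $F\ge F^\star>-\infty$. We take $L_F>0$, since otherwise $F$ is affine and bounded below, hence constant.

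**Assumption A2 (Noise).** Let $\mathcal F_{t,s}$ be the entire history before the mini-batches of step $(t,s)$ are drawn, and put $\xi_i^{t,s}=\tilde g_i^{t,s}-\mathbb E[\tilde g_i^{t,s}\mid\mathcal F_{t,s}]$. Given $\mathcal F_{t,s}$, these vectors are uncorrelated across clients. Moreover,

$$\mathbb E[\|\xi_i^{t,s}\|^2\mid\mathcal F_{t,s}]\le\sigma^2,\qquad\mathbb E\|\tilde g_i^{t,s}\|^2\le G_g^2.$$

**Assumption A4 (Routing).** Fix any $(i,t,s)$. At layer $l$, let $p_l$ be the router's softmax vector, $w_l$ its renormalized restriction to the Top-$k$ set, and $a_l$ the mass of $p_l$ outside that set. Let $\hat g_i^{t,s}$ be the gradient computed without truncation. For constants $C_R$ and $\epsilon_{\rm sel}$, almost surely,

$$\|\tilde g_i^{t,s}-\hat g_i^{t,s}\|\le C_R\sum_l\|w_l-p_l\|_1,$$

$$2C_R\,\mathbb E\Big[\sum_la_l\,\Big|\,\mathcal F_{t,s}\Big]+\big\|\mathbb E[\hat g_i^{t,s}\mid\mathcal F_{t,s}]-\nabla f_i(\theta_i^{t,s})\big\|\le\epsilon_{\rm sel}.$$

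**Assumption A6 (Aggregation).** For constants $G_j$ and $\epsilon_{\rm agg}$, almost surely in every round,

$$\|(\theta_i^{t,K}-\bar\theta^{t-1})[j]\|\le\eta KG_j\quad\text{for all }i,j,\qquad\sum_jG_j^2\Big(\sum_{i\in\mathcal C_j^t}|\lambda_{ij}^t-\alpha_i|\Big)^2\le\epsilon_{\rm agg}^2.$$

### B.3 Convergence of the Global Iterates

For random vectors, write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Orthogonality refers to the inner product $\mathbb E\langle X,Y\rangle$. Each $\bar\theta^t$ is bounded by A6, and the local iterates are square-integrable by A2, so the expectations below are finite.

*Proof of Theorem 3.1.* Fix a round and drop the index $t$. Put $x=\bar\theta^{t-1}$, $x^+=\bar\theta^t$, $g=\nabla F(x)$, $h=\eta K$, and $q=L_Fh$. Define

$$\delta_i^s=\mathbb E[\tilde g_i^s\mid\mathcal F_s]-\nabla f_i(\theta_i^s),\qquad\zeta=x^+-\sum_i\alpha_i\theta_i^K,\qquad\operatorname{avg}v_i^s=\frac1K\sum_{i=1}^n\sum_{s=0}^{K-1}\alpha_iv_i^s.$$

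Since $x^+=x-h\operatorname{avg}\tilde g_i^s+\zeta$ and $g=\operatorname{avg}\nabla f_i(x)$, Eq. (1) holds with

$$z=\operatorname{avg}\xi_i^s,\qquad b=\operatorname{avg}\big(\nabla f_i(\theta_i^s)-\nabla f_i(x)\big)+\operatorname{avg}\delta_i^s-\zeta/h.$$

**Step 1: Bound the noise.** Each $\xi_i^s$ has mean zero given $\mathcal F_s$, so it is orthogonal to $g$ and to all noise from earlier steps. By A2, it is also orthogonal to the other clients' noise at step $s$. Hence

$$z\perp g,\qquad\|z\|_{\mathbb E}^2\le\frac{\sigma^2}K\sum_i\alpha_i^2. \tag{5}$$

**Step 2: Bound the three parts of $b$.**

*(i) Drift.* The difference $\theta_i^s-x$ is a sum of $s$ steps, so A1 and A2 give $\|\nabla f_i(\theta_i^s)-\nabla f_i(x)\|_{\mathbb E}\le L_F\eta sG_g$. The average value of $s$ is $(K-1)/2$.

*(ii) Routing.* Passing from $p_l$ to $w_l$ removes mass $a_l$ outside the Top-$k$ set and adds the same mass inside it. Thus $\|w_l-p_l\|_1=2a_l$, and A4 gives

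$$\|\delta_i^s\|\le\mathbb E\big[\|\tilde g_i^s-\hat g_i^s\|\mid\mathcal F_s\big]+\big\|\mathbb E[\hat g_i^s\mid\mathcal F_s]-\nabla f_i(\theta_i^s)\big\|\le\epsilon_{\rm sel}.$$

*(iii) Aggregation.* Clients outside $\mathcal C_j$ do not move block $j$, and both sets of weights sum to one. Therefore $\zeta[j]=\sum_{i\in\mathcal C_j}(\lambda_{ij}-\alpha_i)(\theta_i^K-x)[j]$, with both sides zero if $\mathcal C_j$ is empty. By A6, $\|\zeta[j]\|\le hG_j\sum_{i\in\mathcal C_j}|\lambda_{ij}-\alpha_i|$, and summing squares over $j$ gives $\|\zeta\|\le h\epsilon_{\rm agg}$.

The triangle inequality now yields

$$\|b\|_{\mathbb E}\le\tfrac12L_F\eta(K-1)G_g+\epsilon_{\rm sel}+\epsilon_{\rm agg}. \tag{6}$$

**Step 3: Apply convexity and telescope.** Let $D=\mathbb E[F(x)-F(x^+)]$. Using Eq. (2), then convexity of the squared norm, then $z\perp g$,

$$\begin{aligned}
\|g\|_{\mathbb E}^2-2L_FD&\le\|(1-q)g-qz-qb\|_{\mathbb E}^2\\
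&\le(1-q)\big\|g-\tfrac q{1-q}z\big\|_{\mathbb E}^2+q\|b\|_{\mathbb E}^2\\
&=(1-q)\|g\|_{\mathbb E}^2+\tfrac{q^2}{1-q}\|z\|_{\mathbb E}^2+q\|b\|_{\mathbb E}^2.
\end{aligned}$$

Rearranging and dividing by $q=L_Fh$ gives

$$\|g\|_{\mathbb E}^2\le\frac{2D}h+\frac q{1-q}\|z\|_{\mathbb E}^2+\|b\|_{\mathbb E}^2.$$

Insert Eqs. (5) and (6), note that $q/K=L_F\eta$, and average over the $T$ rounds. The values of $D$ sum to at most $F(\bar\theta^0)-F^\star$, which proves Eq. (3). □

**Bridge.** The Hermes theorem is now proved. The following addition shows that its step-size hypothesis can be dropped.

**Corollary B.1 (All step sizes).** *Assume A1, A2, A4, and A6. For every $\eta>0$, the left side of Eq. (3) is at most Eq. (4) with $(c_1,\dots,c_5)=(2,2,8,3,3)$.*

*Proof.* Theorem 3.1 covers $q\le1/2$. For $q>1/2$, write $g=\sum_i\alpha_i(\mathbb E[\tilde g_i^0\mid\mathcal F_0]-\delta_i^0)$. Step 2(ii) holds for any $q$, so it combines with A2 and conditional Jensen to give, in every round,

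$$\|g\|_{\mathbb E}^2\le(G_g+\epsilon_{\rm sel})^2\le8q^2G_g^2+2\epsilon_{\rm sel}^2.\qquad\square$$

## C LIMITATIONS

As in the original theorem, all clients participate, and $\epsilon_{\rm sel}$ and $\epsilon_{\rm agg}$ are assumed bounds. Nothing here shows that they are small in practice. For large steps, Corollary B.1 only reflects the assumed gradient bound and does not imply that training makes progress. The individual tools are classical, and the simplification lies in their arrangement. The saving is large relative to the original proof, and smaller relative to adaptations of the special-case proofs in Table 2.
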